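# Tight bounds on the number of reads in synchronization-free, parallel merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ordered arrays of $m\le n$ elements, $N=m+n$ in total, are to be merged by $p\le N$ processing elements that do not communicate and that inspect keys only by comparisons. Co-ranking does this with $N/p+O(\log m)$ element reads per processing element. We determine the lower order term. For $p\ge\log_2^2m$, some processing element must read $N/p+\log_2m-O(1)$ elements in the worst case. This holds however the output is divided, and in expectation also for error-free randomized algorithms. The bound is attained up to an additive constant whenever $N/p\ge2\log_2(n/m)$. For $m=\Theta(n)$ it is attained by a stable, perfectly load-balanced algorithm that uses no co-ranking: one ordinary binary search tells a processing element which output block to produce and where to start. We also determine the exact number of reads needed for deterministic co-ranking, which is about $1.44\log_2m$ for the middle rank. Finally, for $m=n$ and $p\ge10$, deterministic algorithms that assign equal output blocks in advance need about $0.44\log_2p$ reads more than ours.

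## 1 Introduction

We study how much of the input each of $p$ processing elements has to read when two ordered arrays $A$ and $B$ are merged stably, without any communication, into an array $C$. The arrays have $m\le n$ elements, and keys are inspected only by comparisons. We write $N=m+n$ and $L=N/p$, and assume $m\ge2$ and $p\le N$. Logarithms are to base 2 unless another base is shown. Every element must be read in order to be copied, so some processing element reads at least $L$ elements. The question is how many more are needed.

There are two established ways of dividing the work. The first locates equidistant elements of each array in the other array by binary search [5, 10, 14]. The resulting loads can differ by a factor of two. The second cuts $C$ into equal blocks and computes for each block boundary its *co-ranks*, the numbers of elements of $A$ and $B$ that precede it [1, 3, 4, 12]. Siebert and Träff [12] use two such searches per processing element to obtain a stable, perfectly load-balanced and synchronization-free algorithm. They point out that only a term $O(\log m)$ separates it from an even share of the sequential work. One search suffices, as in Merge Path [4]. A bisection step reads one element of each array, which gives $L+2\log m+O(1)$ reads.

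We show that this overhead can be halved, and that with sufficiently many processing elements it cannot be reduced further. The optimal worst-case number of reads per processing element is
$$L+\log m\pm O(1)\qquad\text{whenever }p\ge\log^2m\text{ and }L\ge2\log(n/m).$$
The lower bound (Proposition 3) is the main result, and it needs only the first condition. It allows each processing element to write any data-dependent set of output positions. For arbitrary $p$ we obtain the lower bound $L+(1-4/p)\log m-\log\log m-O(1)$. The upper bound is achieved with perfect load balance when $m=\Theta(n)$ (Proposition 1), and with unequal blocks otherwise (Proposition 2).

The upper bound depends on letting the data decide who produces which block. Let $\varphi=(1+\sqrt5)/2$. We show that a Fibonacci search is an exactly read-optimal deterministic co-ranking algorithm (Proposition 4). If equal blocks are assigned in advance and $L\le m/5$, the deterministic optimum is $L+\log L+\log_\varphi(m/L)\pm O(1)$ (Proposition 5).

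Reads are a natural measure for this problem. They bound the time on any machine that fetches one element per step, and on a distributed-memory system they count the elements that must be made available locally. The obstacle to a lower bound is that searching and copying can share reads. An element inspected during a search costs nothing extra if the same processing element also outputs it. A lower bound for searching, such as that of Snir [13], therefore cannot simply be added to $L$. We construct inputs on which all processing elements together can save only a small amount in this way.

Co-ranking has more recently been applied to in-place sorting [11] and to multiway partitioning [6]. Exact lower bounds for merging have been studied for sequential comparisons, see [9]. With communication, $O(L+\log\log N)$ time is possible [8]. We know of no earlier bound on the additive read overhead of synchronization-free merging. Several of our tools are classical. Equidistant splitters come from the first approach above, and the counting in Lemma 1 resembles the usual proof of Beatty's theorem [2]. The passage to randomized algorithms is Yao's [15]. The Fibonacci search and the induction behind its optimality are adapted from Kiefer's search for the maximum of a unimodal function [7].

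## 2 Parallel merging without co-ranking

Arrays are indexed from 0. We write $x\prec y$ if $x$ precedes $y$ in the stable merge. For elements of different arrays, one key comparison decides this. Only $\prec$ is used below, so it does not matter which array wins ties. The *rank* of an element is its index in $C$, and its *cross rank* is the number of elements of the other array that precede it. The *co-ranks* of $i$ are the numbers $j$ and $k=i-j$ of elements of $A$ and $B$ in $C[0,\ldots,i-1]$.

In a *synchronization-free* algorithm each processing element knows $m$, $n$, $p$ and its own id $e$. It reads input elements adaptively and learns the relative order of those it has read. It receives no other information. It may write elements that it has read to $C$. Every write must go to the correct position, and every position must be written at least once. Only distinct elements read are counted, and all $O$-terms hide absolute constants.

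Put $i_r=\lfloor rL\rfloor$, and call $C[i_r,\ldots,i_{r+1}-1]$ *block $r$*. These are the blocks of [12]. A processing element does not need the co-ranks of a block boundary. The co-ranks of any index within the block will do, since it can merge from there in both directions. It is therefore enough to name, in advance, $p$ input elements that always fall into different blocks. We take as *splitters* the elements
$$A[\lceil uL\rceil-1],\quad 1\le u\le\lfloor m/L\rfloor,\qquad\text{and}\qquad B[\lfloor vL\rfloor],\quad 0\le v<\lceil n/L\rceil .$$
The first $j$ elements of $A$ contain $\lfloor j/L\rfloor$ splitters, and the first $k$ elements of $B$ contain $\lceil k/L\rceil$.

**Lemma 1.** *There are exactly $p$ splitters. If a splitter has rank $i$ and is preceded in $C$ by $r$ other splitters, then $i_r\le i\le i_{r+1}$.*

*Proof:* Since $m/L+n/L=p$, we have $\lfloor m/L\rfloor+\lceil n/L\rceil=p$. A prefix of $C$ with co-ranks $j,k$ contains $\lfloor j/L\rfloor+\lceil k/L\rceil$ splitters, which differs from $(j+k)/L$ by less than one. For the prefixes of lengths $i$ and $i+1$ this gives $r>i/L-1$ and $r+1<(i+1)/L+1$. Hence $rL-1<i<(r+1)L$, and the claim follows because $i$ is an integer. $\Box$

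**Algorithm 1.** Merging for processing element $e$, $0\le e<p$.

```
1: if e < ⌊m/L⌋ then
2:    j ← ⌈(e+1)L⌉ − 1;      k ← cross rank of A[j]   {binary search in B}
3: else
4:    k ← ⌊(e − ⌊m/L⌋)L⌋;    j ← cross rank of B[k]   {binary search in A}
5: r ← ⌊j/L⌋ + ⌈k/L⌉                                  {block to produce}
6: merge backward from A[j−1], B[k−1] into C[j+k−1], ..., C[i_r]
7: merge forward from A[j], B[k] into C[j+k], ..., C[i_{r+1}−1]
```

For example, let $p=3$, $A=(1,2,6,7,12)$ and $B=(3,4,5,8,9,10,11)$. The splitters are $A[3]=7$, $B[0]=3$ and $B[4]=9$. Processing elements 0, 1, 2 thus produce blocks 1, 0, 2.

**Proposition 1.** *Algorithm 1 merges stably without synchronization. Each processing element writes $\lfloor L\rfloor$ or $\lceil L\rceil$ elements, reads at most $\lceil L\rceil+\lceil\log(n+1)\rceil+2$ elements, and uses constant extra space.*

*Proof:* The splitter has rank $j+k$, the co-ranks of this rank are $j,k$, and $r$ counts the preceding splitters. Thus $e\mapsto r$ is a permutation. By Lemma 1, lines 6 and 7 produce exactly block $r$, where either line may have nothing to do. Each of the two lines reads at most one element more than it writes, with the splitter counted in line 7. The binary search accounts for the remaining reads. $\Box$

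When $n$ is much larger than $m$, the few processing elements with a splitter in $A$ have a longer search. We compensate by giving them shorter blocks. The following lemma will be used again in Section 4.

**Lemma 2.** *If the co-ranks of both ends of an output segment of length $\ell\ge1$ are known to within $O(\ell)$, the segment can be produced with $\ell+\log\ell+O(1)$ further reads.*

*Proof:* Let the ends be $i$ and $i+\ell$, with co-ranks $j,k$ and $j',k'$. Two reads halve the range of candidates for a co-rank, see (5) below. After $O(1)$ reads we therefore know $x$ and $y$ with $x\le j\le x+\eta$ and $y\le j'\le y+\eta$, where $\eta=\lfloor(\ell-1)/2\rfloor$.

If $x+\eta<y$, then $A[x+\eta]$ belongs to the segment. Otherwise $k\le i-x<i+\ell-y-\eta\le k'$, and $B[i-x]$ belongs to it. The cross rank of this element lies in a known range of length $O(\ell)$. We find it by binary search and merge in both directions. $\Box$

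**Proposition 2.** *If $L\ge2\log(n/m)$, stable synchronization-free merging is possible with $L+\log m+O(1)$ reads per processing element.*

*Proof:* Put $\delta=\log(n/m)$. If $\delta\le2$, Proposition 1 applies. If $L\ge m+1$, block $r$ contains $B[i_r]$, whose rank lies between $i_r$ and $i_r+m$. One binary search in $A$ then suffices.

In the remaining case put
$$L_A=L-\delta,\qquad L_B=\frac{L}{1-\varepsilon},\qquad\text{where }\varepsilon=\frac{m\delta}{nL_A}.$$
Then $m/L_A+n/L_B=p$. From $L_A\ge L/2$ and $\delta2^{-\delta}\le1/2$ we get $\varepsilon\le1/L$, and hence $L\le L_B\le L+2$. Choose splitters as before, with spacing $L_A$ in $A$ and $L_B$ in $B$. Again there are $p$ of them.

Consider a splitter preceded by $u$ splitters of $A$ and $v$ of $B$. Its segment starts at $\lfloor uL_A+vL_B\rfloor$ and ends just before the index obtained by counting the splitter itself as well. Segments are cut off at $N$. They are consecutive, and they cover $C$ because $\lfloor m/L_A\rfloor L_A+\lceil n/L_B\rceil L_B\ge N$.

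A binary search among the splitters of the other array finds $u$ and $v$. It takes $\log(n/L)+O(1)$ reads for a splitter of $A$, and $\log(m/L)+O(1)$ for one of $B$. The co-ranks at the splitter, and hence at both ends of its segment, are within $O(L)$ of $uL_A$ and $vL_B$. A segment that has been cut off is merged backward from the ends of the arrays. For every other segment we use Lemma 2. Up to $O(1)$, the totals are at most $\log(n/L)+L_A+\log L$ and $\log(m/L)+L_B+\log L$. Both are $L+\log m+O(1)$. $\Box$

## 3 A lower bound for parallel merging

We fix a deterministic synchronization-free algorithm and run it on a random input with distinct keys. An input is then simply an interleaving of $A$ and $B$. The *owner* of an element is the processing element of smallest id that writes it. A read is *wasted* if the reader does not own the element.

**Lemma 3.** *A processing element that writes $x$ has read the last element before $x$ and the first element after $x$ from the other array, whenever these exist.*

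*Proof:* Suppose one of them has not been read, and move it to immediately on the other side of $x$. Both arrays remain ordered, and the relative order of all other elements is unchanged. The processing element therefore writes $x$ to the same position as before, although the rank of $x$ has changed. $\Box$

Our inputs consist mostly of long runs from a single array, so that nearly every processing element must locate a run in the other array. Close to each run the two arrays alternate. By Lemma 3, isolated reads there cannot be turned into output without further reads.

Let $b\ge1$ and $0\le D\le b$ be integers with $2^{b+D+3}\le m$, and put
$$M=2^b-1,\qquad K=2D+2,\qquad \Lambda=b+D,\qquad Z=3MK .$$
The merged sequence is a concatenation of *gadgets* $g=1,\ldots,K$. The *host* of gadget $g$ is $A$ for odd $g$ and $B$ for even $g$. The gadget consists of consecutive host elements
$$s_1,\ldots,s_M,\ R_g,\ t_1,\ldots,t_M,$$
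where $R_g$ is a possibly empty sequence called its *run*, and of consecutive elements $z_1,\ldots,z_M$ of the other array, called its *markers*. We draw a real number $\theta_g$ uniformly from $(0,2^b)$. Marker $z_y$ is placed immediately after $s_y$ if $y<\theta_g$, and immediately before $t_y$ if $y>\theta_g$. For $M=3$ and $2<\theta_g<3$ the order is
$$s_1\,z_1\,s_2\,z_2\,s_3\ \ R_g\ \ t_1\,t_2\,z_3\,t_3 .$$
Exactly $Z\le m\le N/2$ elements lie outside the runs.

The run lengths are random as well. Write $s^g,t^g,z^g$ for the three groups of $M$ elements in gadget $g$. Its *depth* is $d_g=D-\min(g-1,K-g)$. Each depth $0,\ldots,D$ occurs for one odd and one even $g$. For $1<g<K$, the $3M$ elements $t^{g-1}z^gs^{g+1}$ are consecutive in their array, and we call them *joint $g$*. For this joint we reserve a fixed *window* $I_g$ of $2^{D-d_g}$ *cells*, each consisting of $3M$ array positions. The arrays are laid out as
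$$A:\ \ s^1,\ I_2,\ I_4,\ \ldots,\ I_{K-2},\ t^{K-1}z^K,\qquad\quad B:\ \ z^1s^2,\ I_3,\ I_5,\ \ldots,\ I_{K-1},\ t^K .$$
Joint $g$ occupies a uniformly random cell of $I_g$. The cells before it belong to $R_{g-1}$, and those after it to $R_{g+1}$.

This layout uses $3M(2^{D+1}-1)<m$ positions of each array. The remaining positions of each array are inserted between two of the listed parts, at the place where they belong to its run of depth 0. All random choices are independent.

A run of depth $d\ge1$ has at most $3M(2^{D-d+1}+2^{D-d-1})\le m2^{-d}$ elements. Therefore
$$\sum_g d_g|R_g|\le4m\le2N. \tag{1}$$

We say that $e$ *serves* $g$ if it owns an element of $R_g$. By Lemma 3 it has then read those of $z_{\lfloor\theta_g\rfloor}$ and $z_{\lceil\theta_g\rceil}$ that exist, and at least one of them exists. We count three kinds of reads by $e$:

- $Q_{e,g}$ is the number of markers of gadget $g$ that it reads.
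- $X_{e,g}$ is the number of cells of $I_g$, other than the joint, from which it reads. It is 0 for $g\in\{1,K\}$.
- $Y_{e,g}$ is the number of its wasted reads among $s^g,t^g,z^g$.

A search can be short by luck. To measure this, let $V_e$ be the maximum of 0 and of the numbers $b-d_g-Q_{e,g}$ and $D-2d_g-X_{e,g}$ over all $g$ served by $e$.

**Lemma 4.** *For every integer $\kappa\ge1$, $\Pr[V_e\ge\kappa]\le12\cdot2^{-\kappa}$. Hence $\mathbb E V_e\le12$ and $\mathbb E V_e^2=O(1)$.*

*Proof:* First fix all random choices except $\theta_g$. The behavior of $e$ is determined by one bit for each marker $z_y$ of $g$ that it reads, namely whether $y<\theta_g$. If $e$ serves $g$, these bits determine $\lfloor\theta_g\rfloor$. A binary tree has at most $2^q$ leaves of depth at most $q$. So the probability that $e$ serves $g$ with $Q_{e,g}\le b-d_g-\kappa$ is at most $2^{-d_g-\kappa}$.

Next let $1<g<K$, and fix all choices except the cell of joint $g$. Until $e$ first reads from the joint, its behavior is determined by one bit for each cell of $I_g$ that it visits, namely whether that cell belongs to $R_{g-1}$ or to $R_{g+1}$. In particular, these bits determine the next cell visited. Fewer than $2^{q+1}$ positions of the joint are thus reached after at most $q$ other cells. So the probability that $e$ serves $g$ with $X_{e,g}\le D-2d_g-\kappa$ is at most $2^{1-d_g-\kappa}$. For $g\in\{1,K\}$ this event is impossible, since $d_g=D$.

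Summing over $g$ and using $\sum_g2^{-d_g}<4$ gives the claim. $\Box$

Lemma 4 does not say that the marker reads are wasted. Indeed, a processing element that owns a whole alternating stretch can search in it for free. However, each element has only one owner. The next lemma shows that the saving, summed over all processing elements, amounts to about two searches per gadget.

**Lemma 5.** *For every gadget $g$,*
$$\sum_e\mathbb E Y_{e,g}\ \ge\ b\sum_e\Pr[e\text{ serves }g]-2(b+1).$$

*Proof:* Fix all random choices except $\theta=\theta_g$. For a processing element $e$ we follow the interval $(\mathit{lo},\mathit{hi})$ of values of $\theta$ consistent with the bits of the markers read so far. Initially it is $(0,2^b)$. A read of $z_x$ with $\mathit{lo}<x<\mathit{hi}$ is a *step*. It replaces one endpoint $w$ of the interval by $x$, and we give it the *price*
$$\min\Bigl(1,\ \log\frac{|\theta-w|}{|\theta-x|}\Bigr).$$
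Let $P_e$ be the total price of the steps of $e$.

We first bound $\mathbb E P_e$ from below. Given the bits before a step, $x$ is determined and $\theta$ is uniform on $(\mathit{lo},\mathit{hi})$. Rescale this interval to $(0,1)$, so that $x$ becomes a number $a$. By symmetry we may assume $a\le1/2$. For $\theta<a$ the ratio in the price is $(1-\theta)/(a-\theta)\ge2$. For $\theta>a$ it is $\theta/(\theta-a)$, which is at least 2 exactly when $\theta\le2a$. The expected price is therefore
$$2a+\int_{2a}^1\log\frac{\theta}{\theta-a}\,d\theta
=2a+\Bigl[\theta\log\theta-(\theta-a)\log(\theta-a)\Bigr]_{2a}^1
=-a\log a-(1-a)\log(1-a).$$
This equals the expected decrease of $\log(\mathit{hi}-\mathit{lo})$ in the step. That quantity starts at $b$, never increases, and ends at 0 if $e$ serves $g$. Thus
$$\mathbb E P_e\ge b\Pr[e\text{ serves }g].$$

We now bound $P_e$ from above for each non-integer $\theta$. Give marker $z_y$ the *credit*
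$$c_y=\min\bigl(1,\ \log(1+1/|\theta-y|)\bigr).$$
On each side of $\theta$ the nearest marker has credit at most 1, and the other credits telescope to at most $b$. The total credit is at most $2(b+1)$.

A step that moves $\mathit{lo}$ to $x$ *covers* the elements $s_y,z_y$ with $\mathit{lo}<y\le x$. A step that moves $\mathit{hi}$ to $x$ covers the elements $z_y,t_y$ with $x\le y<\mathit{hi}$. Different steps of $e$ cover disjoint sets. The elements covered by one step are consecutive in $C$, alternate between the arrays, and include $z_x$, which $e$ has read.

If $e$ wastes a read on a covered element at any time, we charge the price of the step to that read. Otherwise $e$ owns every covered element that it reads. Starting at $z_x$ and applying Lemma 3 repeatedly, we find that $e$ then owns all covered elements. The terms $\log(1+1/|\theta-y|)$ of the covered markers telescope to $\log(|\theta-w|/|\theta-x|)$, so their credits add up to at least the price.

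Consequently $P_e$ is at most $Y_{e,g}$ plus the credit of the markers that $e$ owns. Summing over $e$ gives $\sum_eP_e\le\sum_eY_{e,g}+2(b+1)$. Taking expectations completes the proof. $\Box$

**Proposition 3.** *For every synchronization-free, comparison-based merge algorithm there is an input on which the largest number $T$ of elements read by a processing element satisfies*

1. *$T\ge L+\log m-O(1)$, if $\log^2m\le p\le N$;*
2. *$T\ge L+(1-4/p)\log m-\log\log m-O(1)$, for any $p\le N$.*

*For error-free randomized algorithms, even with shared random bits, the same bounds hold for the expectation of $T$.*

*Proof:* We bound $\mathbb E T$ for a deterministic algorithm on the random input. The distribution does not depend on the algorithm, so the randomized claim follows by averaging over the random bits. Since $T\ge L$, we may assume that $m$ exceeds any fixed constant. Let $o_e$ be the number of run elements that $e$ owns. We derive one estimate for large $L$ and one for large $p$, and then choose $b$ and $D$.

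*Large $L$.* Put $\Delta=T-L$, and let $W_e$ be $T$ minus the number of elements that $e$ owns. Then $\sum_eW_e=p\Delta$, and $W_e$ is at least the number of wasted reads of $e$. Let $f_e$ be the number of gadgets that $e$ serves. Let $S_e$ be the total depth of the run elements it owns, where an element of $R_g$ has depth $d_g$. Call $e$ *light* if $o_e<L/2$, and let $\lambda_e$ be 1 if $e$ is light and 0 otherwise. We claim that
$$W_e\ \ge\ \sum_gY_{e,g}-bf_e+\Lambda-V_e-\frac{4S_e}{L}-\Lambda\lambda_e. \tag{2}$$

If $e$ is light or $f_e\ge2$, the right side is at most $\sum_gY_{e,g}$, because $\Lambda\le2b$. Otherwise $e$ serves exactly one gadget $h$, and $4S_e/L\ge2d_h$. The cells counted by $X_{e,h}$ lie in $R_{h-1}$ and $R_{h+1}$, so the reads of $e$ from these cells are wasted too. Since $X_{e,h}\ge D-2d_h-V_e$, inequality (2) follows.

Sum (2) over $e$, take expectations, and use Lemma 5, Lemma 4 and (1). This gives
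$$\mathbb E\Delta\ \ge\ \Lambda-\frac{2K(b+1)}p-12-8-\frac\Lambda p\,\mathbb E\sum_e\lambda_e .$$
For a light $e$, $W_e$ is at least $L/2$ minus the number of elements it owns outside the runs. Hence $(L/2)\sum_e\lambda_e\le p\Delta+Z$. Either $\mathbb E\Delta\ge\Lambda$, or we can use $\mathbb E\Delta<\Lambda$ to bound the last term. In both cases
$$\mathbb E T\ \ge\ L+\Lambda-20-\frac{2K(b+1)}p-\frac{2\Lambda Z}N-\frac{2\Lambda^2}L. \tag{3}$$

*Large $p$.* Suppose that $p\ge Z$ and $b\ge2D$. If $e$ serves $g$, then
$$T\ \ge\ o_e+\Lambda-3d_g-2V_e .$$
Indeed, if $e$ serves only $g$, it reads at least $o_e+Q_{e,g}+X_{e,g}$ elements. If it also serves another gadget $h$, it reads at least $o_e+Q_{e,g}+Q_{e,h}\ge o_e+2b-D-d_g-2V_e$ elements, and $2b-D\ge\Lambda$.

We average this inequality over all $N'=N-Z\ge N/2$ run elements, each with its owner and its gadget. By (1),
$$T\ \ge\ \Lambda-12+\frac1{N'}\sum_e\bigl((o_e-V_e)^2-V_e^2\bigr).$$
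The Cauchy–Schwarz inequality gives $\sum_e(o_e-V_e)^2\ge(N'-\sum_eV_e)^2/p$, so
$$T\ \ge\ \Lambda-12+\frac{N'}p-\frac2p\sum_eV_e-\frac1{N'}\sum_eV_e^2 .$$
Here $N'/p\ge L-1$ and $p\le2N'$. By Lemma 4,
$$\mathbb E T\ \ge\ L+\Lambda-O(1). \tag{4}$$

*Choice of parameters.* For the first claim take $b=\lceil\frac34\log m\rceil$ and $D=\lfloor\log m\rfloor-b-3$. Then $0\le2D\le b$, $K\le\log m$, $\log m-4\le\Lambda\le\log m$ and $Z=O(m^{3/4}\log m)$. If $L\ge\log^2m$, all subtracted terms in (3) are $O(1)$. If $L<\log^2m$, then $p>2m/\log^2m\ge Z$, and (4) applies.

For the second claim only $4<p<\log^2m$ remains. Take $D=0$ and $b=\lfloor\log(m/\log m)\rfloor-3$. Then $K=2$, $Z\le m/\log m$ and $L\ge\log^2m$. Now (3) gives $\mathbb E T\ge L+(1-4/p)b-O(1)$, as required. $\Box$

## 4 Co-ranking and fixed output blocks

We finally determine how far the scheme of [12] itself can be improved. All algorithms in this section are deterministic.

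Fix a rank $i$. Its co-rank $j$ lies between $\max(0,i-n)$ and $\min(i,m)$. This leaves $\mu+1$ candidates, where $\mu=\min(m,n,i,N-i)$. We say that $\alpha_t=A[t-1]$ and $\beta_t=B[i-t]$ have *position* $t$. For $\max(0,i-n)<t\le\min(i,m)$ exactly one of the two lies in $C[0,\ldots,i-1]$, and therefore
$$j\ge t\iff\alpha_t\prec\beta_t. \tag{5}$$
This is the usual co-ranking test [4, 12]. For $t>\min(i,m)$ the algorithm substitutes $\alpha_t=\infty$ and $\beta_t=-\infty$ without reading, which preserves (5).

As $t$ grows, $\alpha_t$ increases and $\beta_t$ decreases. It is therefore also informative to compare elements at different positions:
$$\alpha_x\prec\beta_y\ \Rightarrow\ j\ge\min(x,y),\qquad\quad \beta_y\prec\alpha_x\ \Rightarrow\ j<\max(x,y). \tag{6}$$
One of the two elements can then be used again. Algorithm 2 does this with the Fibonacci numbers $F_1=F_2=1$, $F_s=F_{s-1}+F_{s-2}$.

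**Algorithm 2.** Co-ranking of $i$, for $\mu\ge1$.

```
1: s ← least index with F_s ≥ μ+1
2: lo ← max(0, i−n);  hi ← lo + F_s              {Invariant: lo ≤ j < hi}
3: x ← lo + F_{s−2};  read α_x and hold it
4: while hi − lo > 1 do
5:    y ← lo + hi − x
6:    read β_y if the held element is an α, otherwise read α_y
7:    if the α element precedes the β element
8:       then lo, x ← min(x,y), max(x,y)
9:       else hi, x ← max(x,y), min(x,y)
10:   of the two elements, hold one that has position x
11: return (lo, i − lo)
```

For the lower bound an adversary maintains an interval $[\mathit{lo},\mathit{hi})$, initially the $\mu+1$ candidates. It divides the elements into three classes:

- *Open* elements have a position strictly between $\mathit{lo}$ and $\mathit{hi}$.
- *Low* elements are those of $A$ with position at most $\mathit{lo}$ and those of $B$ with position at least $\mathit{hi}$.
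- All other elements are *high*.

Low elements precede open ones, which precede high ones. The order within the low class and within the high class is fixed. There are $u=\mathit{hi}-\mathit{lo}-1$ open elements in each array and $i-u$ low elements in total.

The adversary ensures that at most one open element has been read. All interleavings of the open elements then remain possible, and so do all co-ranks in $[\mathit{lo},\mathit{hi})$. When the interval shrinks, newly low elements are placed after the earlier low ones, and newly high elements before the earlier high ones, respecting the order of each array. This is consistent with all previous answers.

**Lemma 6.** *Let $G\ge1$. Suppose that no open element has been read and $\mathit{hi}-\mathit{lo}>GF_{q+1}$, or that one has been read and $\mathit{hi}-\mathit{lo}>GF_{q+2}$. Then the adversary can answer $q$ more reads and still have $\mathit{hi}-\mathit{lo}>G$.*

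*Proof:* We use induction on $q$, the case $q=0$ being immediate. Unless the next read is of a second open element, the interval is left unchanged, and the hypothesis holds for $q-1$. Otherwise let $x$ be the smaller of the positions of the two open elements read. Since $\mathit{hi}-\mathit{lo}>G(F_{q+1}+F_q)$, either $\mathit{hi}-x>GF_{q+1}$ or $x-\mathit{lo}>GF_q$. In the first case the adversary sets $\mathit{lo}=x$, which leaves at most one of the two elements open. In the second it sets $\mathit{hi}=x$, which leaves neither open. The answer to the read is now determined, and the hypothesis holds for $q-1$. $\Box$

**Proposition 4.** *The optimal worst-case number of reads for deterministic, comparison-based co-ranking of $i$ is the least $q\ge0$ with $F_{q+1}\ge\mu+1$. This is $\log_\varphi(\mu+1)+O(1)$.*

*Proof:* For $\mu=0$ nothing needs to be read. Otherwise Algorithm 2 is correct by (6). Whenever $\mathit{hi}-\mathit{lo}=F_h$ with $h\ge3$, the offsets of $x$ and $y$ from $\mathit{lo}$ are $F_{h-2}$ and $F_{h-1}$ in some order. Either branch reduces the length to $F_{h-1}$ and, for $h\ge4$, restores this property. There are thus $s-2$ iterations and at most $s-1$ reads.

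Conversely, if $F_{q+1}<\mu+1$, Lemma 6 with $G=1$ leaves two possible co-ranks after $q$ reads. $\Box$

**Proposition 5.** *Let $L\le m/5$. Among deterministic synchronization-free algorithms in which processing element $r$ writes block $r$, the optimal worst-case number of reads per processing element is*
$$L+\log L+\log_\varphi(m/L)\pm O(1).$$

*Proof:* For the upper bound, run Algorithm 2 for $i_r$ until $\mathit{hi}-\mathit{lo}\le L$. This takes at most $\log_\varphi(m/L)+O(1)$ reads and determines the co-ranks of both ends of the block to within $O(L)$. Then apply Lemma 2.

For the lower bound take $r=\lfloor p/2\rfloor$, $i=i_r$, $\ell=\lfloor L\rfloor$ and $G=4\ell$. Then $\mu+1\ge m-L/2>G$. The largest $q$ with $\mu+1>GF_{q+1}$ satisfies $q\ge\log_\varphi(m/L)-O(1)$. The adversary answers the first $q$ reads of processing element $r$ as in Lemma 6. If an open element has been read, the adversary then moves $\mathit{lo}$ or $\mathit{hi}$ to its position, keeping the longer part of the interval. Now each array has $u\ge2\ell$ open elements, all unread. Together they fill the ranks $i-u,\ldots,i+u-1$.

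For $\ell\le v\le u$, order the open elements as follows: first $v$ from $A$, then all $u$ from $B$, then the rest from $A$. In each of these inputs $C[i,\ldots,i+\ell-1]$ consists of open elements of $B$, which still have to be read. In particular, the processing element cannot have stopped earlier.

The element $C[i]$ is different for each $v$, so more than $\ell$ inputs must be distinguished. On these inputs the behavior of the processing element is determined by one bit for each open element of $A$ that it reads. Some input therefore requires at least $\log\ell$ such reads. The total is at least $q+\ell+\log\ell$. $\Box$

For $m=n$ and $p\ge10$, the bound of Proposition 5 exceeds that of Proposition 1 by $(\log_\varphi2-1)\log p\pm O(1)$, where $\log_\varphi2-1\approx0.44$. The output blocks are the same in both cases. The difference comes entirely from deciding in advance who produces them.

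Our bounds concern reads, and we make no claim about measured running times. They also leave a gap for small $p$. Two processing elements need only constant overhead, since they can merge from opposite ends. For every fixed $p\ge5$, Proposition 3 shows that the overhead is $\Omega(\log m)$, but it does not determine the coefficient. That coefficient, and the cases $p=3$ and $p=4$, remain open.
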